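# A proximal method with doubly logarithmic subproblem complexity for monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many unconstrained subproblems are needed for solving a nonlinear complementarity problem in $\mathbb{R}^n$ with a maximal monotone operator $T$. We introduce a proximal method whose regularization is the quadratic model of a weighted logarithmic barrier. Assuming only that there is a solution pair of norm at most $R$, it reaches a residual $\varepsilon\le R/10$ after $O(n\ln\ln(nR/\varepsilon))$ evaluations of resolvents of $T$ in diagonal metrics. If $T$ is strictly monotone and single-valued, and subproblems which fix variables at zero are also allowed, it finds the exact solution after $O(n\ln\ln\chi)$ subproblems, where $\chi\ge 10$ and the nonzero components of the solution pair lie in $[1/\chi,\chi]$. For large $n$ and $n^2\le\ln(R/\varepsilon)\le e^{\sqrt n}$, we prove that the first bound is optimal among deterministic methods with diagonal metrics up to a factor $O(\ln\ln\ln(R/\varepsilon))$, and up to a constant if moreover $\ln(R/\varepsilon)$ is polynomial in $n$. The bounds count subproblems only: the auxiliary computations of the method are exponential in $n$.

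## 1 Introduction

Let $T:\mathbb{R}^n\to\mathcal{P}(\mathbb{R}^n)$ be a maximal monotone operator. The *nonlinear complementarity problem* NCP$(T)$ asks for a pair $(x,v)$ such that

$$v\in T(x),\qquad x\ge0,\qquad v\ge0,\qquad\langle x,v\rangle=0.$$

It is the case $C=\mathbb{R}^n_+$ of the *variational inequality problem* VIP$(T,C)$, in which one looks for $x$ in a closed and convex set $C$ and $v\in T(x)$ with $\langle v,y-x\rangle\ge0$ for all $y\in C$.

In the classical proximal point method [19], every subproblem inherits the constraint $x\ge 0$. Interior proximal methods were devised in order to remove it, and with it the combinatorial question of which components of $x$ vanish at the solution. They add to $T$ the gradient of a barrier, so that each subproblem is a system of equations, or an inclusion if $T$ is point-to-set. Two examples are the logarithmic-quadratic method of [4] and the regularized logarithmic barrier of [3]. Gárciga Otero and Iusem [11] extended the latter from optimization to complementarity problems. They observed that all the work of the method lies in its nonlinear systems, and that its system and that of [4] differ only in the weights given to the coordinates.

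This raises a quantitative question. If the weights are chosen as well as possible, how many systems are needed? The question says little if the barrier itself stays in the subproblem, because a single subproblem with a very small barrier is almost NCP$(T)$. We therefore keep $T$ intact and replace the barrier by a quadratic model. The subproblems then have the form

$$r\in T(x)+Mx, \tag{1}$$

with $M$ positive definite, so that each one is the evaluation of a resolvent of $T$ in some metric. We also consider limits of (1), notably the *principal subproblems*

$$v\in T(x),\qquad v_j=0\ \ (j\in I),\qquad x_j=0\ \ (j\notin I). \tag{2}$$

Three lines of work bear on the question.

a) *Proximal methods* converge superlinearly, or finitely, under error bounds or sharpness conditions (see [9], [15], [19], [23]). The number of steps taken before this behavior sets in depends on the operator.

b) *Interior point and cutting plane methods* have global bounds proportional to $\ln(1/\varepsilon)$. The former need $O(\sqrt n\ln(1/\varepsilon))$ Newton steps for affine monotone operators [13], and for nonlinear ones under a scaled Lipschitz condition [2]. The exponent of $n$ can be lowered for symmetric M-matrices [22], while path following with any self-concordant barrier may take exponentially many steps on badly scaled linear programs [1]. For methods which only evaluate a convex function and its subgradients, order $n\ln(1/\varepsilon)$ is optimal [18].

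c) *Pivoting methods*, such as the one in [12], find an exact solution by solving principal subproblems, of which there are $2^n$. When their solutions define a unique sink orientation of the cube, the algorithm of [21] needs $O(1.61^n)$ of them.

We will show that the dependence on the accuracy can be made doubly logarithmic, with an essentially linear dependence on $n$, and with no smoothness, error bound, strict feasibility or strict complementarity. Our results are the following.

i) If NCP$(T)$ has a solution pair of norm at most $R$ and $\varepsilon\le R/10$, then $O(n\ln\ln(nR/\varepsilon))$ subproblems (1) with diagonal $M$ produce $v\in T(x)$ with $\|\min\{x,v\}\|\le\varepsilon$ (Theorem 4.4). For a pointed polyhedron given by $p$ inequalities, the corresponding bound, with nondiagonal $M$, is $O(n\ln(p\ln(R/\varepsilon)))$ (Theorem 4.5).

ii) If $T$ is strictly monotone and single-valued, and NCP$(T)$ has a solution pair whose nonzero components lie in $[1/\chi,\chi]$, with $\chi\ge10$, then this pair is found exactly after $O(n\ln\ln\chi)$ subproblems of types (1) and (2) (Theorem 4.3). The number $\chi$ need not be known, and no other feature of $T$ enters the bound.

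iii) The double logarithm cannot be removed. Let $n$ be large and let $L=\ln(R/\varepsilon)$ lie between $n^2$ and $e^{\sqrt n}$. Then every deterministic method with diagonal subproblems needs
$$\Omega\left(\frac{n\ln L}{\ln(1+\ln L/\ln n)}\right)$$
of them in the worst case. For arbitrary metrics and $L\ge n^3$, the same bound holds after division by $\ln n$ (Theorem 5.1 and Corollary 5.5).

Thus, for deterministic diagonal methods and $L=n^a$ with fixed $a\ge2$, the answer to the question is $\Theta(n\ln n)$. We stress that these are results on information-based complexity, in the sense of [18]. Our method selects its weights through a computation which does not involve $T$, but whose size is exponential in $n$.

The method keeps a list of guesses for the orders of magnitude of the components of a solution, and discards a fixed fraction of them at each step. This is the halving principle of [14], which was used in [6] for fixed points of contractions in the maximum norm. The normalization of the guesses plays a role similar to that of Forster's rescaling [10]. The main point here is that a well weighted logarithmic barrier yields a cut which tolerates a constant *relative* error in every component. In the lower bound, we borrow from Schurr and Szabó [20] the idea of working in phases, each of which ends by fixing a few coordinates so as to avoid all the queries of the phase. Their argument concerns vertex queries in abstract cubes. In order to handle arbitrary resolvents while preserving monotonicity, we rely on the transportation formula, which is also the main tool of [11].

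## 2 Preliminaries

We write points of $\mathbb{R}^{2n}$ as pairs $z=(x,v)$, and call $x_j$ and $v_j$ the two *sides* of the index $j$. The norm $\|\cdot\|$ is the Euclidean one, and $\mathbf 1\in\mathbb{R}^{2n}$ is the vector of ones. Absolute values, squares, quotients and minima of vectors are taken componentwise. We define

$$q(z)=\langle x,v\rangle,\qquad [z,z']=\langle x,v'\rangle+\langle x',v\rangle,$$

so that

$$q(z-z')=q(z)+q(z')-[z,z'],\qquad q(u+w,u-w)=\|u\|^2-\|w\|^2. \tag{3}$$

**Definition 2.1.** Two pairs $z,z'$ are *related* if $q(z-z')\ge0$. A set of pairs is *monotone* if any two of its elements are related. An operator $T$ is *maximal monotone* if its graph $G(T)$ is a monotone set which is maximal for inclusion.

Every monotone set is contained in the graph of a maximal monotone operator, by Zorn's Lemma.

**Definition 2.2.** Let $\Sigma=\{z\ge0: q(z)=0\}$. A *solution pair* of NCP$(T)$ is an element of $G(T)\cap\Sigma$. The *residual* of $z=(x,v)$ is $\operatorname{res}(z)=\|\min\{x,v\}\|$. An *$\varepsilon$-solution* is a pair $z\in G(T)$ with $\operatorname{res}(z)\le\varepsilon$.

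Note that $q(c-c')=-[c,c']\le0$ for all $c,c'\in\Sigma$.

**Lemma 2.3.** *For all $c\in\Sigma$ and $z\in\mathbb{R}^{2n}$, it holds that $\operatorname{res}(z)\le\|z-c\|$ and $q(z-c)\le\sqrt2\operatorname{res}(z)\|z-c\|$.*

*Proof.* The map $z\mapsto\min\{x,v\}$ is nonexpansive and vanishes at $c$, which gives the first inequality. If $r=\min\{x,v\}$, then $z-(r,r)\in\Sigma$. Hence
$$0\ge q(z-c-(r,r))\ge q(z-c)-[z-c,(r,r)],$$
which gives the second one. □

Next we define the subproblems to be counted.

**Definition 2.4.** An $n$-dimensional affine subspace $P\subset\mathbb{R}^{2n}$ is *admissible* if $q(z-z')\le0$ for all $z,z'\in P$, and *proximal* if this inequality is strict for $z\ne z'$. It is *diagonal* if it is a product of $n$ lines, one in each plane $(x_j,v_j)$. The *subproblem* given by $P$ consists of finding a point of $G(T)\cap P$, or reporting that there is none.

The proximal subspaces are the sets $\{v+Mx=r\}$ with $M$ positive definite, not necessarily symmetric. Their subproblems are those in (1). By Minty's Theorem [16], they have exactly one solution when $T$ is maximal monotone. The principal subproblem (2) is given by the diagonal admissible subspace

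$$P_I=\{(x,v): v_j=0\ (j\in I),\ x_j=0\ (j\notin I)\}.$$

The evaluation of $T$ at a point is also a diagonal admissible subproblem.

We will need a regularization of $T$. For $\gamma\in(0,1/2]$, let $\Phi(x,v)=(x+\gamma v,v+\gamma x)$, and let $T_\gamma$ be the operator with graph $\Phi(G(T))$. We have

$$\|\Phi z-z\|=\gamma\|z\|,\qquad q(\Phi z)=(1+\gamma^2)q(z)+\gamma\|z\|^2. \tag{4}$$

**Proposition 2.5.** *Assume that $T$ is maximal monotone.*

*i) If $P$ is admissible, then $\Phi^{-1}P$ is proximal, and it is diagonal if $P$ is. Hence each subproblem for $T_\gamma$ has exactly one solution, which is obtained from one proximal subproblem for $T$.*

*ii) $q(z-z')\ge(\gamma/4)\|z-z'\|^2$ for all $z,z'\in G(T_\gamma)$. The operator $T_\gamma$ is a strongly monotone and Lipschitz continuous map on $\mathbb{R}^n$, and NCP$(T_\gamma)$ has a unique solution pair $c$.*

*iii) If NCP$(T)$ has a solution pair $z^*$ with $\|z^*\|\le1$, then $\|c\|\le2$.*

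*Proof.* Item (i) and the inequality in (ii) follow from (4). Applying (i) to the subspaces on which $x$ is constant, we see that $T_\gamma$ is single-valued and everywhere defined. The inequality then gives strong monotonicity and Lipschitz continuity. Complementarity problems with continuous and strongly monotone maps have a unique solution (Theorem 2.3.3 in [8]).

For (iii), write $c=\Phi z$ with $z\in G(T)$. Since $q(z)\ge-\|z\|^2/2$,

$$0\ge q(c-z^*)=q(z-z^*)+\gamma\langle z-z^*,z\rangle+\gamma^2q(z)\ge\gamma\|z\|\left(\tfrac34\|z\|-1\right).$$

Thus $\|z\|\le4/3$ and $\|c\|\le2$. □

We close the section with an extension result in the spirit of [7].

**Proposition 2.6.** *Let $\{z^1,\dots,z^m\}$ be a monotone set, and let $Y$ be a compact and convex subset of an admissible subspace. If every convex combination of the $z^i$'s is related to some point of $Y$, then some point of $Y$ is related to all the $z^i$'s.*

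*Proof.* For $\alpha$ in the unit simplex, let $\hat z=\sum_i\alpha_iz^i$. The computation behind the transportation formula of [5] gives, for all $y$,

$$\sum_i\alpha_iq(y-z^i)=q(y-\hat z)+\frac12\sum_{i,j}\alpha_i\alpha_jq(z^i-z^j)\ge q(y-\hat z).$$

Hence, for each $\alpha$, the maximum of the left hand side over $y\in Y$ is nonnegative. This function is linear in $\alpha$, and it is concave in $y\in Y$ by admissibility. By the minimax theorem, there is $y\in Y$ at which it is nonnegative for all $\alpha$. □

## 3 A proximal-like algorithm

We present next a proximal scheme with a weighted logarithmic barrier, to be denoted as Algorithm PWLB. It requires a finite set $H_0\subset\Sigma$, whose elements are called *candidates*. Iteration $k\ge1$ is performed as long as $H_{k-1}\neq\emptyset$.

**Algorithm PWLB:**

**Initialization:** Choose a finite and nonempty set $H_0\subset\Sigma$.

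**Step 1:** Let $N=|H_{k-1}|$. If some $P_I$ contains at least $N/4$ elements of $H_{k-1}$, solve the principal subproblem (2) and call $z^k$ the solution obtained, if any. Then set $H_k=H_{k-1}\setminus P_I$ and end the iteration. If there is no such $I$, go to Step 2.

**Step 2:** Among the positive weights $\omega_h$ $(h\in H_{k-1})$ with sum 1, find a minimizer of

$$F(\omega)=\frac13\ln q\Big(\sum_h\omega_hh\Big)-\frac1N\sum_h\ln\omega_h, \tag{5}$$

and let $\bar h=\sum_h\omega_hh$. Define $\zeta=(\xi,\eta)=\bar h+\delta\mathbf 1$, with $\delta>0$ so small that

$$\delta[\mathbf 1,y]\le q(\bar h)/32\qquad\text{for all }y\in H_{k-1}\cup\{\zeta\}. \tag{6}$$

**Step 3:** Find $z^k=(x^k,v^k)$ satisfying

$$v^k\in T(x^k),\qquad\frac{x^k_j}{\xi_j}+\frac{v^k_j}{\eta_j}=2\quad(1\le j\le n). \tag{7}$$

Set $H_k=\{h\in H_{k-1}:\varphi_k(h)\le0\}$, where

$$\varphi_k(h)=[z^k,h]-\tfrac18[\,|z^k|,h]-q(z^k). \tag{8}$$

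We make some comments on the algorithm. Consider the weighted logarithmic barrier $\psi(x)=-\sum_j\xi_j\eta_j\ln x_j$. Then (7) says that

$$0\in T(x^k)+\nabla\psi(\xi)+\nabla^2\psi(\xi)(x^k-\xi),$$

which is a diagonal proximal subproblem. Step 2 chooses the weights of the barrier and the point at which it is expanded.

By monotonicity, every solution pair $z^*$ satisfies $[z^k,z^*]\le q(z^k)$. The middle term in (8) relaxes this cut, so that it remains valid for any candidate which approximates each component of $z^*$ with relative error $1/8$. A geometric grid of candidates is therefore sufficient, and this is the origin of the double logarithm.

Each iteration solves one subproblem and makes no other use of $T$. The minimization in Step 2 can be written as a convex problem in the variables $\ln\omega_h$, but it has one variable for each candidate.

We prove next that the algorithm is well defined.

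**Theorem 3.1.** *Assume that $T$ is maximal monotone. Whenever Step 2 is reached, $F$ is finite and attains its minimum, a number $\delta$ as in (6) exists, and (7) has a unique solution.*

*Proof.* Suppose that $[h,h']=0$ for all $h,h'$ in some set of candidates. Then this set lies in $P_I$, where $I$ consists of the indices at which some element of the set has $x_j>0$. Hence, if Step 2 is reached, every subset of $H_{k-1}$ with at least $N/4$ elements contains $h,h'$ with $[h,h']>0$. Let $\mu$ be the smallest positive value of $[h,h']$ on $H_{k-1}$.

Given $\omega$, let $\omega^*$ be its $\lceil N/4\rceil$-th largest component, and let $B(\omega)=-N^{-1}\sum_h\ln\omega_h$. Then

$$q\Big(\sum_h\omega_hh\Big)=\frac12\sum_{h,h'}\omega_h\omega_{h'}[h,h']\ge\mu(\omega^*)^2>0.$$

At least $3N/4$ of the weights do not exceed $\omega^*$, so that $B(\omega)\ge-\frac34\ln\omega^*$. It follows that
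$$F(\omega)\ge\tfrac13\ln\mu+\tfrac19B(\omega).$$
Thus $F$ tends to $+\infty$ at the boundary of the simplex, and it attains its minimum. Since $q(\bar h)>0$, (6) holds for small $\delta$. Finally, $\zeta>0$, so that (7) is a proximal subproblem. □

## 4 Convergence Analysis

We show first that every iteration discards a fixed fraction of the candidates, whatever the solution of the subproblem may be.

**Proposition 4.1.** *For all $k$, $|H_k|\le\frac{71}{72}|H_{k-1}|$. Consequently, Algorithm PWLB exhausts its candidates after at most $1+72\ln|H_0|$ subproblems.*

*Proof.* The inequality is obvious if the iteration ends at Step 1. Otherwise, let $z=z^k$ and $\Gamma=q(\bar h)$. The optimality conditions for (5) state that, for some multiplier $\lambda$,

$$\frac{[\bar h,h]}{3\Gamma}-\frac1{N\omega_h}+\lambda=0\qquad(h\in H_{k-1}).$$

Multiplying by $\omega_h$, summing, and using $[\bar h,\bar h]=2\Gamma$, we get $\lambda=1/3$. Thus $\omega_h([\bar h,h]+\Gamma)=3\Gamma/N$. In view of (6),

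$$\omega_h[\zeta,h]\le3\Gamma/N,\qquad\omega_h\le3/N. \tag{9}$$

By (7), we can write $x^k_j=\xi_j(1+t_j)$ and $v^k_j=\eta_j(1-t_j)$. Let $E=\sum_j\xi_j\eta_j(1+t_j^2)$. Then

$$\Gamma\le q(\zeta)\le E,\qquad-q(z)\le E,\qquad[z,\zeta]-q(z)=E,\qquad[z^2/\zeta,\zeta]=2E. \tag{10}$$

By the Cauchy–Schwarz inequality,

$$[\,|z|,y]^2\le[z^2/\zeta,y]\,[\zeta,y]\qquad\text{for all }y\ge0. \tag{11}$$

Apply (11) to $\delta\mathbf 1$ and to $\bar h$, both of which are bounded by $\zeta$. Using (6) and (10), we obtain $[\,|z|,\delta\mathbf 1]\le E/4$ and $[\,|z|,\bar h]\le2E$. Since $\varphi_k$ is affine,

$$\sum_h\omega_h\varphi_k(h)=\varphi_k(\bar h)\ge E-\frac E4-\frac{2E}8=\frac E2. \tag{12}$$

On the other hand, (9)–(11) give

$$\sum_h\omega_h^2[\,|z|,h]^2\le\frac{3\Gamma}N[z^2/\zeta,\bar h]\le\frac{6E^2}N,\qquad\sum_h\omega_h^2E^2\le\frac{3E^2}N.$$

Let $D=H_{k-1}\setminus H_k$. Since $\varphi_k(h)\le[\,|z|,h]+E$, and $\varphi_k(h)\le0$ for $h\notin D$, we get from (12) that

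$$\frac E2\le\sum_{h\in D}\omega_h\big([\,|z|,h]+E\big)\le\sqrt{\frac{18|D|}N}\;E.$$

Hence $|D|\ge N/72$. Finally, iteration $k+1$ takes place only if $1\le|H_k|\le e^{-k/72}|H_0|$. □

Next we examine what happens when a good candidate is discarded.

**Lemma 4.2.** *Take $c\in\Sigma$, $\kappa\ge0$ and $h\in H_{k-1}$ such that $|c-h|\le h/8+\kappa\mathbf 1$. If iteration $k$ computes $z^k$ and discards $h$, then*

$$q(z^k-c)\le\kappa\|z^k\|_1,$$

*and the inequality is strict if $h$ is discarded in Step 3.*

*Proof.* By (3) and (8),
$$q(z^k-c)=q(z^k)-[z^k,c]\le-\varphi_k(h)+\kappa\|z^k\|_1.$$
In Step 3, we have $\varphi_k(h)>0$. In Step 1, both $z^k$ and $h$ lie in $P_I$, so that the three terms in (8) vanish. □

We turn to exact termination. We say that a solution pair is *basic* if it is the only solution of each principal subproblem which it solves. Two points of $G(T)\cap P_I$ satisfy $q(z-z')=0$. Hence a solution pair is basic whenever $T$ is strictly monotone and single-valued on its domain. For $z\in\Sigma$, define

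$$\operatorname{size}(z)=n+\sum_{i:\,z_i>0}\ln(1+|\ln z_i|).$$

If $\chi\ge10$ and the nonzero components of $z$ lie in $[1/\chi,\chi]$, then $\operatorname{size}(z)=O(n\ln\ln\chi)$. Let $\mathcal G$ be the set consisting of $0$ and the integer powers of $9/8$.

**Theorem 4.3.** *Assume that $T$ is maximal monotone and that NCP$(T)$ has a basic solution pair $z^*$. Run Algorithm PWLB with*
$$H_0=\{h\in\Sigma\cap\mathcal G^{2n}:\operatorname{size}(h)\le m\}$$
*for $m=n,2n,4n,\dots$ in turn. Then $z^*$ is computed within the first $O(\operatorname{size}(z^*))$ subproblems. The implied constant is absolute.*

*Proof.* We have

$$\sum_{h\in\Sigma\cap\mathcal G^{2n}}e^{-2(\operatorname{size}(h)-n)}=\Big(1+2\sum_{i\in\mathbb Z}\big(1+|i|\ln\tfrac98\big)^{-2}\Big)^n\le37^n.$$

Thus $|H_0|\le37^ne^{2(m-n)}\le e^{4m}$. By Proposition 4.1, the run with parameter $m$ solves $O(m)$ subproblems.

Let $h$ be obtained by rounding each component of $z^*$ down to $\mathcal G$. Then $|z^*-h|\le h/8$, the pairs $h$ and $z^*$ have the same support, and $\operatorname{size}(h)\le2\operatorname{size}(z^*)$. Consider the first run with $m\ge2\operatorname{size}(z^*)$. It has $h\in H_0$, and it discards $h$ at some iteration $k$.

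This cannot happen in Step 3, because Lemma 4.2 with $\kappa=0$ would give $q(z^k-z^*)<0$, contradicting monotonicity. Hence it happens in Step 1, with $h\in P_I$. Then $z^*\in P_I$, and $z^k=z^*$ because $z^*$ is basic. The parameters of the runs up to this one add up to $O(\operatorname{size}(z^*))$. □

Now we assume just maximal monotonicity and existence of solutions.

**Theorem 4.4.** *Assume that $T$ is maximal monotone and that NCP$(T)$ has a solution pair of norm at most $R$. Given $R$ and $0<\varepsilon\le R/10$, an $\varepsilon$-solution is found by solving $O(n\ln\ln(nR/\varepsilon))$ diagonal proximal subproblems for $T$. The implied constant is absolute.*

*Proof.* Dividing $G(T)$ by $R$, we may assume that $R=1$. Let $\gamma=\varepsilon/6$, and let $\kappa$ be the largest power of $9/8$ not exceeding $\gamma^3/(17\sqrt n)$. Let $\mathcal G_\kappa$ consist of $0$ and the points of $\mathcal G$ in $[\kappa,2]$. It has $m=O(\ln(n/\varepsilon))$ positive elements.

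Apply Algorithm PWLB to $T_\gamma$ with $H_0=\Sigma\cap\mathcal G_\kappa^{2n}$, so that $|H_0|=(2m+1)^n$. By Propositions 2.5(i) and 4.1, this amounts to $O(n\ln\ln(n/\varepsilon))$ diagonal proximal subproblems for $T$, whose solutions are the pairs $\Phi^{-1}z^k$. We claim that one of them is an $\varepsilon$-solution.

Let $c$ be the solution pair of NCP$(T_\gamma)$. By Proposition 2.5(iii), $\|c\|\le2$. Rounding $c$ down to $\mathcal G_\kappa$, we get $h\in H_0$ with $|c-h|\le h/8+\kappa\mathbf 1$. Let $k$ be the iteration which discards $h$, and put $\Delta=\|z^k-c\|$. By Proposition 2.5(ii) and Lemma 4.2,

$$\frac\gamma4\Delta^2\le q(z^k-c)\le\kappa\sqrt{2n}\,(\Delta+2).$$

If $\Delta\ge\gamma$, then $\Delta+2\le3\Delta^2/\gamma^2$, so that $\gamma^3\le12\sqrt{2n}\,\kappa$, contradicting the choice of $\kappa$. Thus $\Delta<\gamma$.

By (4), the pair $y=\Phi^{-1}z^k\in G(T)$ satisfies $\|y\|\le2\|z^k\|\le5$ and $\|y-z^k\|\le5\gamma$. Lemma 2.3 gives $\operatorname{res}(y)\le\|y-c\|\le6\gamma=\varepsilon$. □

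We consider next a polyhedron $C=\{x:Ax\ge b\}$, where $A\in\mathbb{R}^{p\times n}$ has rank $n$. A point $x$ solves VIP$(T,C)$ if and only if there is $\lambda\in\mathbb{R}^p$ such that $A^\top\lambda\in T(x)$ and $\min\{Ax-b,\lambda\}=0$. The number of inequalities turns out to enter the bound only through its logarithm.

**Theorem 4.5.** *Assume that $T$ is maximal monotone and that VIP$(T,C)$ has a solution $x^*$ with a multiplier $\lambda^*$ such that $\|(Ax^*-b,\lambda^*)\|\le R$. Given $R$ and $0<\varepsilon\le R/10$, one finds $x$ and $\lambda$ with*

$$A^\top\lambda\in T(x),\qquad\|\min\{Ax-b,\lambda\}\|\le\varepsilon$$

*by solving $O(n\ln(p\ln(R/\varepsilon)))$ subproblems (1), with matrices $M=A^\top DA$ and $D$ diagonal.*

*Proof.* Let $\widehat T$ be the monotone operator on $\mathbb{R}^p$ with graph $\{(Ax-b,\lambda):A^\top\lambda\in T(x)\}$. For a positive diagonal matrix $D$, the subproblem $r\in\widehat T(y)+Dy$ is equivalent to

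$$A^\top(r+Db)\in T(x)+A^\top DAx,\qquad y=Ax-b.$$

This is a proximal subproblem for $T$, and hence it is solvable. In particular, $\widehat T$ is maximal monotone by Minty's Theorem.

We follow the proof of Theorem 4.4 for $\widehat T$, with $R=1$, $m=O(\ln(p/\varepsilon))$ and a smaller set of candidates. The solution pair of NCP$(\widehat T_\gamma)$ has the form $c=(c',c'')=\Phi(y,\lambda)$, with $y=Ax-b$ for some $x$. Thus $c'-\gamma c''=(1-\gamma^2)y$. Since $c$ is complementary,

$$c=(1-\gamma^2)\big((Ax-b)^+,\ \gamma^{-1}(Ax-b)^-\big), \tag{13}$$

where the superscripts denote positive and negative parts.

Take as $H_0$ the set of roundings down to $\mathcal G_\kappa$ of the right hand side of (13), as $x$ ranges over $\mathbb{R}^n$. Each rounding is determined by the signs of $2pm$ fixed affine functions of $x$. A family of $l$ affine functions on $\mathbb{R}^n$ has at most $\sum_{i\le n}2^i\binom li\le(2l+1)^n$ sign patterns. Therefore $|H_0|\le(4pm+1)^n$, and Proposition 4.1 gives the bound. The rest of the proof is unchanged. □

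**Remark 4.6.** Knowledge of $R$ is not essential, because Proposition 4.1 bounds the length of a run whether or not $R$ is a valid bound. In Theorem 4.4, one can use $R_i$ and the tolerance $1/R_i$, where $\ln\ln R_i=2^i\ln\ln(n+10)$ for $i=0,1,\dots$, and stop when the residual is at most $\varepsilon$. This takes $O(n\ln\ln(n+10+\|z^*\|+1/\varepsilon))$ subproblems, where $z^*$ is any solution pair.

## 5 A lower bound

A *deterministic method* is any rule which, given $n$ and $\varepsilon$, chooses admissible subspaces as functions of the solutions of the previous subproblems, and eventually outputs a pair. No limit is placed on its other computations. The method is *diagonal* if it uses only diagonal subspaces.

**Theorem 5.1.** *Take integers $n\ge64$ and $1\le\ell\le\sqrt n/2$, and define*

$$s=2+\left\lceil\log_2\Big(1+\frac{2\ell}{\log_2n}\Big)\right\rceil,\qquad\nu=\left\lfloor\frac n{2s}\right\rfloor.$$

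*Consider a deterministic method. Let $\theta=40$ if it is diagonal, and $\theta=72n$ otherwise. Assume that $\ln(1/\varepsilon)\ge4n\theta^\ell\ln n$. Then there is a strongly monotone and Lipschitz continuous map on $\mathbb{R}^n$, with constants depending on $n$ and $\ell$, such that:*

*i) its solution pair has norm at most 1 and no component in $(0,\varepsilon)$;*

*ii) the method does not output an $\varepsilon$-solution after fewer than $\ell\nu$ subproblems.*

We will build the operator while the method runs, answering a sequence of proximal subspaces with points which form a monotone set. The construction has $\nu$ phases of $\ell$ steps each. During a phase, the scale of the next components of the solution is left undecided, and each step consumes part of the freedom in this scale. At the end of the phase we fix at most $s$ of these components. This makes all the earlier answers irrelevant near the new tentative solution, and restores the freedom for the remaining components.

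Let $\beta=2$ in the diagonal case and $\beta=10n$ otherwise, so that $\theta\ge4(\beta+8)$. Define

$$K_t=(3n^2)^{\theta^{\ell-t}}\qquad(0\le t\le\ell).$$

A *frame* is a vector $d=(d^x,d^v)>0$ such that $d^x_jd^v_j$ does not depend on $j$. Two frames $d,d'$ are *$K$-close* if all the components of $d'/d$ lie in $[1/K,K]$.

Each phase has a center $c\in\Sigma$. The *coordinates* in the frame $d$ of a point $z$ are $(z-c)/d$, and those of a displacement $\zeta$ are $\zeta/d$. Passing to coordinates multiplies $q(z-z')$ by a positive constant. Hence it preserves related pairs, proximal subspaces and diagonal subspaces. We write $B(d,r)$ for the box $\{z:\|(z-c)/d\|_\infty\le r\}$.

The first lemma says that, after a controlled change of frame, any proximal subspace is almost parallel to a principal one.

**Lemma 5.2.** *Let $K\ge3n^2$, let $d$ be a frame, and let $P$ be a proximal subspace, which is diagonal if $\beta=2$. Then there is a frame $d'$, $K^\beta$-close to $d$, with the following property. For each index, one side can be called free and the other pinned, in such a way that, in the coordinates of $d'$,*

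$$P=\{(f,p):p=Wf+\pi^0\},\qquad\|Wf\|_\infty\le K^{-4}\|f\|_\infty\ \text{ for all } f. \tag{14}$$

*Here $f\in\mathbb{R}^n$ and $p\in\mathbb{R}^n$ collect the free and the pinned components, $W$ is a matrix and $\pi^0$ is a vector.*

*Proof.* In the coordinates of $d$, the directions of $P$ are given by $v=-Mx$, with $M$ positive definite. For $a\in[-\beta\ln K,\beta\ln K]^n$, let $D=\operatorname{diag}(e^{a_j})$ and $d'=(Dd^x,D^{-1}d^v)$. In the new coordinates, $M$ is replaced by $DMD$.

If $M$ is diagonal, take $a_j=2\ln K$ when $M_{jj}\ge1$, and $a_j=-2\ln K$ otherwise. Then $(DMD)_{jj}\ge K^4$ in the first case, where we pin $x_j$, and $(DMD)_{jj}\le K^{-4}$ in the second, where we pin $v_j$.

In the general case we argue as in the isolation lemma of [17]. Let $U=(I+DMD)^{-1}$. Then $U_{jj}=1/(1+m_je^{2a_j})$, where $m_j$ is the Schur complement, on the index $j$, of the matrix obtained from $M$ by adding $e^{-2a_i}$ to the $i$-th diagonal entry for all $i\ne j$. The number $m_j$ is positive and does not depend on $a_j$. If $a$ is chosen uniformly in the cube, the event $|2a_j+\ln m_j|<10\ln K$ has probability at most $1/(2n)$. Hence we can fix $a$ so that
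$$\min\{U_{jj},1-U_{jj}\}\le K^{-10}\qquad(1\le j\le n).$$
We pin $x_j$ if $U_{jj}\le K^{-10}$, and $v_j$ otherwise.

A direction $(x,v)$ of $P$ satisfies $x=Uu$ and $v=-(I-U)u$, where $u=x-v$ is arbitrary. Since $q(x,v)\le0$, we have $\|2U-I\|\le1$. Looking at the $j$-th row of $2U-I$, we see that the $j$-th rows of $U$ and $I-U$ have squared norms at most $U_{jj}$ and $1-U_{jj}$, respectively. Therefore every direction of $P$ satisfies

$$\|p\|_\infty\le K^{-5}\|u\|\le\tfrac12K^{-4}\big(\|p\|_\infty+\|f\|_\infty\big),$$

and hence $\|p\|_\infty\le K^{-4}\|f\|_\infty$. Since $P$ has dimension $n$, this implies (14). □

We describe now a phase. After $t$ steps, we have a frame $d^t$, compact convex sets of displacements $Z_0,\dots,Z_t$, and a finite monotone set $G_{\rm out}\cup G_{\rm in}$ which contains all the answers given so far. They satisfy:

(A) every point of $G_{\rm out}$ is related to every point of $B(d^t,K_t)$;

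(B) $G_{\rm in}\subset B(d^t,1/K_t)$ and $|G_{\rm in}|\le t+1$;

(C) $G_{\rm in}\subset c+Z_0+\dots+Z_t$.

A phase starts with $c$, $d^0$ and a monotone set $G_{\rm out}$ satisfying (A). We put $Z_0=\{-K_0^{-3}d^0\}$ and $G_{\rm in}=c+Z_0$. Then (B) and (C) hold, and the union is monotone by (A).

**Lemma 5.3.** *Assume that (A)–(C) hold after $t-1$ steps, with $1\le t\le\ell$. Let $P$ be a proximal subspace, which is diagonal if $\beta=2$, and write $K=K_t$. Then we can add a point of $P$ to the monotone set, and choose $Z_t$ and a frame $d^t$ which is $K^{\theta/4}$-close to $d^{t-1}$, so that (A)–(C) hold after $t$ steps. Moreover, one of the following holds.*

*i) (Outer step.) $Z_t=\{0\}$.*

*ii) (Inner step.) $d^t=K^8d'$, where $d'$ is given by Lemma 5.2 for $d^{t-1}$. There is a set $X_t$ of at most $t$ indices such that $Z_t$ consists of the displacements whose coordinates $(f,p)$ in $d'$ satisfy, for some $\varrho\in[0,2]$,*

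$$\|p\|_\infty\le2\varrho,\qquad\|f\|_\infty\le K^3\varrho,\qquad f_j\le-K^2\varrho\quad(j\notin X_t). \tag{15}$$

*Proof.* Apply Lemma 5.2 to $d^{t-1}$, and work in the coordinates of $d'$. Since $K_{t-1}=K^\theta$ and $\theta-\beta\ge9$, the points of $G_{\rm out}$ are related to all of $B(d',K^9)$, and $G_{\rm in}\subset B(d',K^{-9})$.

*Case 1: $\|\pi^0\|_\infty\ge1$.* By (14), all the points of $P$ have maximum norm at least $1/2$. The union of $G_{\rm out}$ and $\{(u',u'):\|u'\|\le1\}$ is monotone. Extend it to a maximal monotone set, and let $y=(u+w,u-w)$ be the point at which this set meets $P$.

By (3), $\|w\|\le\|u-u'\|$ whenever $\|u'\|\le1$, that is, $\|w\|\le\max\{\|u\|-1,0\}$. Together with $\|u\|+\|w\|\ge1/2$, this gives
$$\|u\|-\|w\|\ge1/2.$$
A point $(u'+w',u'-w')$ of $B(d',1/K)$ has $\|u'\|+\|w'\|\le2\sqrt n/K\le1/2$, and so it is related to $y$, by (3). In particular, $y$ is related to all of $G_{\rm in}$. We add $y$ to $G_{\rm out}$, and take $d^t=K^{-2}d'$ and $Z_t=\{0\}$. Then (A)–(C) hold.

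*Case 2: $\|\pi^0\|_\infty<1$.* For a point $z=(f,p)$, let $\pi(z)=\pi^0+Wf-p$. The vectors $\pi(z)$ with $z\in G_{\rm in}$ span a subspace $V$ of dimension at most $t$. In a matrix whose columns form a basis of $V$, choose a maximal square submatrix with the largest determinant in absolute value, and let $X_t$ be the set of its rows. By Cramer's rule,

$$\|\pi\|_\infty\le t\max_{j\in X_t}|\pi_j|\qquad\text{for all }\pi\in V\setminus\{0\}.$$

Define $Z_t$ by (15), and let $Y=P\cap(\operatorname{conv}G_{\rm in}+Z_t)$. We verify the hypothesis of Proposition 2.6 for $G_{\rm in}$ and $Y$.

Take $\hat z\in\operatorname{conv}G_{\rm in}$. Let $\pi=\pi(\hat z)\in V$ and $\varrho=\|\pi\|_\infty$, so that $\varrho\le2$. If $\varrho=0$, then $\hat z\in Y$. Otherwise, choose $i\in X_t$ with $|\pi_i|\ge\varrho/t$, and define $\zeta=(f,p)$ by

$$f_i=K^3\varrho\operatorname{sign}(\pi_i),\qquad f_j=-K^2\varrho\quad(j\ne i),\qquad p=Wf+\pi.$$

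By (14), $\|Wf\|_\infty\le\varrho/K$. Hence $\zeta\in Z_t$ and $\hat z+\zeta\in Y$. Moreover, since $K\ge3n^2$ and $t\le n$,

$$q(\zeta)=\langle f,p\rangle\ge K^3\varrho^2\Big(\frac1t-\frac1K\Big)-2nK^2\varrho^2\ge0.$$

Thus $\hat z$ is related to a point of $Y$.

By Proposition 2.6, some $y\in Y$ is related to all of $G_{\rm in}$. It is also related to all of $G_{\rm out}$, because $Y\subset B(d',K^4)$. We add $y$ to $G_{\rm in}$ and take $d^t=K^8d'$. Then (A) and (B) hold, and (C) holds because the sets $Z_i$ are convex and $0\in Z_t$.

In both cases, $d^t$ is $K^{\beta+8}$-close to $d^{t-1}$, and $\beta+8\le\theta/4$. □

Let $d=d^\ell$ be the last frame of the phase. Since
$$\prod_{i>t}K_i^{\theta/4}=\prod_{i=t}^{\ell-1}K_i^{1/4}\le K_t^{1/2},$$
we have that

$$d\ \text{ is }K_t^{1/2}\text{-close to }d^t\qquad(0\le t\le\ell). \tag{16}$$

The next lemma closes the phase. An index is *used* if one of its sides is positive in the center.

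**Lemma 5.4.** *Assume that (A)–(C) hold after $\ell$ steps, and that at most $n/2-s$ indices are used in $c$. Then there is $c^+\in\Sigma$, obtained from $c$ by changing at most $s$ zero components to the corresponding components of $d$, such that (A) holds with $t=0$ for the center $c^+$, the frame $K_0^{-6}d$ and the whole set $G_{\rm out}\cup G_{\rm in}$.*

*Proof.* We first choose a set $J$ of $s$ unused indices outside $\bigcup_tX_t$, and one side of each, so that in every inner step at least one of the chosen sides was pinned. Since $|\bigcup_tX_t|\le\ell^2\le n/4$, at least $n/4$ indices are available at each stage of this choice.

Call an inner step *open* if none of the sides chosen so far was pinned in it. For any available index, one of its two sides was pinned in at least half of the open steps. Choosing such a side $s-2$ times, we leave fewer than $\frac12\log_2n$ open steps. The patterns of pinned sides along these steps number fewer than $\sqrt n\le n/4$. Hence two available indices have the same pattern. We choose the $x$ side of one and the $v$ side of the other, and no step remains open.

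From now on we use the coordinates of $d$. Let $g$ be the vector with ones at the chosen sides and zeros elsewhere, and let $c^+$ be the point with coordinates $g$. Then $c^+\in\Sigma$ and $q(g)=0$. We claim that

$$-[\zeta,g]\ge K_\ell\|\zeta\|_\infty^2\qquad(\zeta\in Z_t,\ 0\le t\le\ell). \tag{17}$$

By (16), the components of the element $\zeta^0$ of $Z_0$ lie between $-K_0^{-5/2}$ and $-K_0^{-7/2}$. This gives (17) for $t=0$, and also

$$-[\zeta^0,g]\ge K_0^{-7/2}. \tag{18}$$

For an outer step, (17) is trivial. For an inner step, write $K=K_t$ and let $\zeta$ satisfy (15) in the frame $d'$ of that step. By (16), passing from $d'$ to $d$ multiplies each component by a factor between $K^{-17/2}$ and $K^{-15/2}$. Thus $\|\zeta\|_\infty\le K^{-9/2}\varrho$.

The number $[\zeta,g]$ is the sum of the components of $\zeta$ at the sides opposite to the chosen ones. At least one of these is free. Since $J\cap X_t=\emptyset$, each free one is at most $-K^{-13/2}\varrho$. Each pinned one is at most $2K^{-15/2}\varrho$. Therefore

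$$-[\zeta,g]\ge K^{-15/2}(K-2n)\varrho\ge K^{-7}\varrho\ge K^{-8}\varrho^2\ge K\|\zeta\|_\infty^2,$$

which proves (17).

Take now $y\in G_{\rm in}$. By (C), $y=\zeta^0+\dots+\zeta^\ell$ with $\zeta^t\in Z_t$. By (17),

$$q(y)\ge-n(\ell+1)\sum_t\|\zeta^t\|_\infty^2\ge-\frac{K_\ell}2\sum_t\|\zeta^t\|_\infty^2\ge\frac12[y,g].$$

Using (3), (17) and (18), we conclude that

$$q(y-g)=q(y)-[y,g]\ge-\tfrac12[y,g]\ge\tfrac12K_0^{-7/2}\ge K_0^{-4}.$$

Since $\|y-g\|_\infty\le2$, moving $g$ by at most $K_0^{-5}$ in each component changes $q(y-g)$ by at most $5nK_0^{-5}\le K_0^{-4}$. Hence $y$ is related to the whole box of radius $K_0^{-5}$ around $g$. So is every point of $G_{\rm out}$, by (A), because this box is contained in $B(d,K_\ell)$. This box is the one required by (A) for the new center and frame. □

*Proof of Theorem 5.1.* Let $\rho=K_0^{-7\nu}$ and $\gamma=\rho/4$, and let $\Phi$ be as in (4). We have $\nu\le n/6$ and $\ln K_0\le2.3\,\theta^\ell\ln n$. Hence the hypothesis on $\varepsilon$ implies $\varepsilon<\rho/16$.

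If the method outputs a pair $(\hat x,\hat v)$, we append the diagonal subproblem given by $x+v=\hat x+\hat v$. Its solution is the output itself whenever the output lies in the graph. We append further arbitrary diagonal subproblems if necessary. It suffices then to find an operator for which none of the first $\ell\nu$ answers is an $\varepsilon$-solution.

Start with $c=0$, $d^0=K_0^{-1}\mathbf 1$ and $G_{\rm out}=\emptyset$. When the method chooses $P$, apply Lemma 5.3 to $\Phi^{-1}P$, which is allowed by Proposition 2.5(i). If $y$ is the point obtained, answer $\Phi y$. After every $\ell$ steps, apply Lemma 5.4 and start a new phase, with the whole current set as $G_{\rm out}$. Since $\nu s\le n/2$, we can complete $\nu$ phases. Let $G$ be the resulting monotone set, and let $c$ be the last center.

By (16), the last frame of the $i$-th phase has components between $K_0^{-7i}$ and $K_0^{-1/2}$, and the first frame of the next phase has components at least $K_0^{-1-7i}$. Hence the nonzero components of $c$ lie in $[\rho,K_0^{-1/2}]$, so that $\|c\|\le1$. Furthermore, by (A), every point of $G$ is related to the whole Euclidean ball of radius $\rho$ around $c$.

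Let $c'=\Phi^{-1}c$. By (4), $\|c'-c\|\le2\gamma=\rho/2$, so that $G\cup\{c'\}$ is monotone. Let $T$ be a maximal monotone operator whose graph contains this set. By Proposition 2.5, $T_\gamma$ is strongly monotone and Lipschitz continuous, its solution pair is $c$, and our answers are the unique solutions of the subproblems for $T_\gamma$. In particular, (i) holds.

Finally, take $y\in G$ and write $y-c'=(u+w,u-w)$. The point $y$ is related to $c'+(w',-w')$ whenever $\|w'\|\le\rho/4$. By (3), this gives $\|u\|\ge\|w\|+\rho/4$. Thus $y\ne c'$, and by (4),

$$q(\Phi y-c)\ge q(y-c')\ge\frac\rho4(\|u\|+\|w\|)\ge\frac{\rho}{4\sqrt2}\|y-c'\|\ge\frac{\rho}{8\sqrt2}\|\Phi y-c\|.$$

Lemma 2.3 yields $\operatorname{res}(\Phi y)\ge\rho/16>\varepsilon$, which proves (ii). □

We can now compare the two bounds. Let $\mathcal N(n,\varepsilon)$ be the least worst-case number of subproblems with which a deterministic diagonal method finds an $\varepsilon$-solution, over all maximal monotone operators on $\mathbb{R}^n$ having a solution pair of norm at most 1. Any other bound $R$ on the norm reduces to this case by scaling.

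**Corollary 5.5.** *There are positive absolute constants $c_1,c_2,n_0$ such that, if $n\ge n_0$ and $L=\ln(1/\varepsilon)$ satisfies $n^2\le L\le e^{\sqrt n}$, then*

$$\frac{c_1\,n\ln L}{\ln(1+\ln L/\ln n)}\le\mathcal N(n,\varepsilon)\le c_2\,n\ln L.$$

*In particular, $\mathcal N(n,\varepsilon)=\Theta(n\ln n)$ when $L=n^a$ with fixed $a\ge2$. If moreover $L\ge n^3$, the lower bound divided by $\ln n$ holds for all deterministic methods, diagonal or not.*

*Proof.* The upper bound follows from Theorem 4.4. For the lower bound, apply Theorem 5.1 with

$$\ell=\left\lfloor\frac{\ln(L/(4n\ln n))}{\ln\theta}\right\rfloor.$$

For large $n$, we have $1\le\ell\le(\ln L)/3\le\sqrt n/2$, and $\ell$ is at least an absolute constant times $\ln L/\ln\theta$. Moreover, $s=O(\ln(1+\ln L/\ln n))$ and $\nu\ge n/(4s)$. □

**Remark 5.6.** The solution pairs in Theorem 5.1 are basic, and their nonzero components lie in $[\varepsilon,1]$. Hence the lower bound applies also to exact methods in the setting of Theorem 4.3, with $\chi=1/\varepsilon$. An affine map is determined by $n+1$ evaluations, so Corollary 5.5 shows that nonlinear monotone problems require strictly more subproblems than affine ones. For the same reason, our upper bounds say nothing new about linear programming.

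**Remark 5.7.** Several issues remain open. We do not know whether the bounds of Section 4 can be attained with auxiliary computations which are polynomial in $n$ and $\ln(R/\varepsilon)$. Our lower bound does not cover randomized methods, and it leaves a triply logarithmic gap when $\ln(1/\varepsilon)$ is superpolynomial in $n$. Finally, $2^n$ principal subproblems always suffice for finding a basic solution pair, so the dependence on $\chi$ must eventually disappear. We do not know whether a number of subproblems polynomial in $n$ alone is sufficient. With $\ell=\lfloor\sqrt n/2\rfloor$, Theorem 5.1 shows that a deterministic method needs at least order $n^{3/2}/\ln n$ of them.
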